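# An approximation scheme for the multiple knapsack problem with interval or unit disk assignment restrictions and a fixed set of weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem with assignment restrictions as it arises in wireless networks, where the item weights come from a fixed finite set. We give a deterministic efficient polynomial-time approximation scheme for the case where the knapsacks cover intervals on a line, or disks in the plane with radii from a fixed finite set. Profits, capacities and the overlap of the coverage areas are arbitrary, and no capacity or radius is enlarged. We also show that the interval case is strongly NP-hard for the two weights 3 and 5, which answers a question of Dahl and Foldnes. With an unbounded number of weights it has no approximation scheme unless P = NP.

**Keywords:** Multiple knapsack problem, approximation scheme, induced matchings, randomized rounding.

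## Introduction

An instance of the *Multiple Knapsack Problem with Assignment Restrictions* (MKARP) consists of items $i\in N=\{1,\dots,n\}$, with weights $w_i>0$ and profits $p_i>0$, and knapsacks $j\in M$, with capacities $c_j$. Knapsack $j$ accepts only the items in a given set $B_j\subseteq N$. The admissible pairs $[i,j]$ are the edges of a bipartite graph $G=(M\cup N,E)$. A feasible assignment puts each item in at most one knapsack that accepts it, and exceeds no capacity. We denote the largest total profit of a feasible assignment by $OPT$.

Dahl and Foldnes (2006) [4] came to MKARP from wireless telecommunications. The items are users, the knapsacks are antennae, and $B_j$ consists of the users in the area covered by antenna $j$. They pointed out two special features of these instances. There are only a few different weights, one for each service, and $G$ comes from geometry. In particular, if the users are on a road, then each $B_j$ is an interval $\{l_j,\dots,r_j\}$ and $G$ is called *convex*. For a fixed number of weights they solved the problem when the number of antennae is fixed, and on a road where no point is covered more than twice. They left the general road open, even for two weights.

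For arbitrary graphs, Dawande et al. (2000) [6] obtained the ratio $1/2$ when $p_i=w_i$. Nutov, Beniaminy and Yuster (2006) [18] obtained $1-1/e$ for general profits, and Feige and Vondrák (2006) [8] improved this by a very small constant. Approximation schemes were given by Chekuri and Khanna (2005) [3] for complete bipartite $G$, and by Kellerer, Leung and Li (2011) [15] for $p_i=w_i$ and sets $B_j$ that form a chain. For the related makespan objective there are schemes for inclusion-free intervals, see Khodamoradi et al. (2016) [16], and for bounded rankwidth, see Jansen, Maack and Solis-Oba (2017) [14].

These schemes allow arbitrary weights, but they cover neither the general road nor the plane. To our knowledge no scheme was known in either setting, even for two weights. The shifting method of Hochbaum and Maass (1985) [13] reduces the unit disk case to a square of bounded size, but such a square may contain any number of antennae, each covering a different set of users.

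Our main result is that the two features together make MKARP approximable to any accuracy. Suppose that there are at most $k$ different weights, within a factor $\rho$ of each other. On the road, we find a feasible assignment of profit at least $(1-\epsilon)OPT$ in time $f(k,\rho,\epsilon)|I|^{O(1)}$, where $|I|$ is the input length. The same holds in the plane for disks with radii from a fixed finite set. Two hardness results for the road complement this. The problem is strongly NP-hard for the weights 3 and 5, and the bound on the number of weights cannot be dropped from the scheme, even when $\rho<2$, unless P = NP.

The algorithm maximizes profit minus a small quadratic penalty over a linear relaxation. The penalty spreads the solution over many edges, and thinly spread edges can be rounded with little loss. We show by duality that the edges which resist spreading form a bounded number of induced matchings of $G$. On the road and in the plane, such a union can be cut into pieces of bounded size. We strengthen the relaxation on these pieces and repeat.

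Several ingredients have precedents. The stopping rule is an energy argument of the kind used for regularity lemmas, see Frieze and Kannan (1999) [9]. The separate treatment of light edges resembles the analysis of stochastic matching by Behnezhad, Derakhshan and Hajiaghayi (2020) [1]. A different common framework for sparse and dense instances, for constraint satisfaction, is due to Romero, Wrochna and Živný (2021) [19].

Section 1 contains the hardness results, and Section 2 studies induced matchings in geometric assignment graphs. Section 3 describes the relaxation and the structure of its optimal solutions. Section 4 gives the approximation scheme.

## 1 Complexity of the road case

Both reductions in this section place groups of items to the left and to the right of a midpoint. A knapsack *links* a left group and a right group if $B_j$ is the shortest interval containing both.

**Theorem 1** *For convex graphs, weights in $\{3,5\}$ and capacities in $\{5,6,10,15\}$, it is NP-complete to decide whether all items can be assigned.*

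**Proof.** Membership in NP is clear. We pass from satisfiability to an orientation problem, in the manner of Hearn and Demaine (2005) [12], then to a flow problem, and finally to MKARP.

*Orientations.* Planar satisfiability is NP-complete when clauses have two or three literals and each variable occurs twice positively and once negatively (Dahlhaus et al. (1994) [5]). Draw the incidence graph in a square grid of polynomial size, with its edges as internally disjoint grid paths (Valiant (1981) [20]). Refine the grid and reroute locally so that the negative occurrence leaves each variable to the south, and the positive ones leave to the east and west. Then double all coordinates. In the resulting grid subgraph $\Gamma$, every edge has an end that is *straight*, meaning that it has degree two and its edges are collinear.

In an orientation of $\Gamma$, an edge directed into a node $z$ counts $2,3,3$ or $5$ if it lies east, north, west or south of $z$, respectively. We require the total count at $z$ to lie in an interval $I_z$. This interval is $[5,5]$ at a variable and $[1,13]$ at a clause. At any other node it is the interval between the counts of the two incident edges.

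These conditions say that every path is directed consistently, that each variable sends out either its two positive paths or its negative path, and that each clause receives a path. So a valid orientation exists if and only if the formula is satisfiable.

*Flows.* Place copies of $\Gamma$ at heights 0 and 1 in $\mathbb Z^3$, and join the two copies of each node. Regard each edge as an arc in the positive coordinate direction. An arc $a$ has multipliers $(\alpha_a,\beta_a)=(2,3)$, $(3,5)$ or $(1,2)$ if it points east, north or up, respectively. We ask for integers $\ell_a\le X_a\le u_a$ with

$$\sum_{a\text{ leaves }z}\alpha_aX_a=\sum_{a\text{ enters }z}\beta_aX_a\qquad\text{for every node }z.\tag{1}$$

The bounds are $[0,1]$ in the lower copy and $[-2,0]$ in the upper copy. The vertical arc at $z$ has the interval $I_z$, shifted down by the sum of $\alpha_a$ over the arcs of $\Gamma$ leaving $z$.

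For a lower arc, read $X_a=1$ as the forward orientation and $X_a=0$ as the backward one. The lower equations determine the vertical variables, and the bounds on these say precisely that the orientation is valid. So a solution gives a valid orientation. Conversely, a valid orientation extends to a solution by giving the upper copy of each arc $a$ the value $-2X_a$.

*Knapsacks.* For each node $z$ of this network, create

- a left group $L_z$ of $100-\sum_{a\text{ leaves }z}\alpha_a\ell_a$ items of weight 5;
- a right group $S_z$ of $100+\sum_{a\text{ enters }z}\beta_au_a$ items of weight 3.

All groups are nonempty. Give their items the *price* $\pi(z)=(2/3)^{z_1}(3/5)^{z_2}(1/2)^{z_3}$. Distinct nodes have distinct prices, by unique factorization. On each side, order the groups so that prices increase away from the midpoint.

For an arc $a$ from $z$ to $z'$, create $u_a-\ell_a$ knapsacks linking $L_z$ and $S_{z'}$. They inherit the multipliers of $a$, and have capacity 10, 15 or 6 if $a$ points east, north or up, respectively. For each node $z$, also create 200 knapsacks of capacity 5 linking $L_z$ and $S_z$, with multipliers $(1,1)$.

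A knapsack with multipliers $(\alpha,\beta)$ that links $L_z$ and $S_{z'}$ satisfies $\alpha\pi(z)=\beta\pi(z')$. Call this number its *budget*. If it holds $s$ items of weight 5 and $t$ of weight 3, inspection of the four capacities shows that $s/\alpha+t/\beta\le1$, with equality exactly for $(s,t)=(\alpha,0)$ and $(0,\beta)$. So the price of its contents is at most its budget. Equality holds exactly when it takes $\alpha$ items from $L_z$ or $\beta$ items from $S_{z'}$.

The total budget and the total price of all items are both equal to

$$200\sum_z\pi(z)+\sum_{a=(z,z')}(u_a-\ell_a)\alpha_a\pi(z).$$

Hence, if all items are assigned, every knapsack makes one of these two choices. Suppose that $X_a-\ell_a$ knapsacks of arc $a$, and $100-W_z$ knapsacks of node $z$, choose their left group. Then $L_z$ is exactly used up if and only if the left side of (1) equals $W_z$, and $S_z$ is exactly used up if and only if the right side does. Within the given bounds, both sides of (1) lie in $[-100,100]$. So all items can be assigned if and only if (1) has a solution. $\square$

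With many weights the road is also hard to approximate.

**Proposition 2** *There is an $\epsilon_0>0$ such that it is NP-hard to approximate MKARP on convex graphs within $1-\epsilon_0$, even when $p_i=w_i\in[999,1100]$ for all $i$.*

**Proof.** Consider formulas with $h$ variables, in which each clause has three distinct variables and each variable is in five clauses. For some $\gamma_0>0$ it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates a fraction $\gamma_0$ of the clauses (Feige (1998) [7]).

A *constraint* is a clause or a pair of complementary literals. Each constraint shares a literal with at most 15 others, so we can color the constraints by $0,\dots,15$ with intersecting constraints colored differently. Add singleton constraints until each literal lies in exactly one constraint of each color.

Each literal gets a left group of 16 items, labeled $0,\dots,15$. A constraint of color $c$ gets a right group of items labeled $c$ and $c+1$ (modulo 16). The numbers of items with these two labels are $(2,3)$ for a clause, $(2,1)$ for a pair and $(1,1)$ for a singleton.

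Number the groups on each side outwards from the midpoint, and let $T$ be the largest number used. An item with label $t$ has weight $1000+t-u/(8T)$ in left group $u$, and weight $1100-t-v/(8T)$ in right group $v$. For each literal $u$ in a constraint $v$, a knapsack of capacity $2100-(u+v)/(8T)$ links the two groups.

Call a knapsack *full* if its unused capacity is below $1/2$. A full knapsack holds one left and one right item, with equal labels. Items nearer the midpoint are heavier, so the two items come from the linked groups. If the 16 knapsacks of a literal are all full, they use distinct labels. Then either each uses the color $c$ of its constraint, or each uses $c+1$. In the second case we call the literal true.

In this way a satisfying truth assignment fills every knapsack exactly. Conversely, suppose that $f$ knapsacks are not full. No two complementary literals are true, and a clause without a true literal contains a literal with a knapsack that is not full. So some truth assignment violates at most $5f$ of the $5h/3$ clauses. In the negative case this gives $f\ge\gamma_0h/3$. At least $\gamma_0h/6$ of the total capacity, which is at most $2100\cdot32h$, is then unused. $\square$

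Two weights are equally hard to approximate when $G$ is arbitrary. For the same formulas, take a knapsack of capacity 5 for each literal, an item of weight 5 for each variable and an item of weight 1 for each clause, each item being accepted by its own literals. Thus a scheme needs restrictions on both the weights and the graph.

## 2 Induced matchings on the road and in the plane

A matching is *induced* if no edge of $G$ joins two of its edges. Let $\sigma$ be a computable function. We call $G$ *$\sigma$-decomposable* if the following holds for every integer $\kappa\ge1$ and rational $\gamma>0$:

> If $H\subseteq E$ is a union of $\kappa$ induced matchings of $G$, then at most $\gamma|H|$ edges can be deleted from $H$ so that every remaining component has at most $\sigma(\kappa,\gamma)$ nodes.

In the usual terminology, these unions are hyperfinite. The graph $G$ itself may be dense. The property passes to induced subgraphs.

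The first example rests on an ordering of the kind used by Belmonte and Vatshelle (2013) [2].

**Proposition 3** *Convex graphs are $\sigma$-decomposable with $\sigma(\kappa,\gamma)=\lceil2\kappa/\gamma\rceil$.*

**Proof.** List the items in order, and insert each knapsack $j$ just before item $l_j$. If edges $[i,j]$ and $[i',j']$ with $i\le i'$ cross the same gap in the list, then $l_{j'}\le i\le r_{j'}$, so $[i,j']\in E$. Hence at most $\kappa$ edges of $H$ cross any gap. At most $2|H|$ nodes are incident with $H$. Cut the list after every $\lceil2\kappa/\gamma\rceil$ of them. $\square$

In the plane, edges from different induced matchings can cross quadratically many times. We therefore separate the edges according to the lines that contain them. The use of a smallest ball is taken from Har-Peled's proof of the planar separator theorem (2011) [10].

**Theorem 4** *Suppose that the items are points in the plane and that each $B_j$ is the set of items in a closed disk. Suppose that the radii take at most $d$ values, within a factor $R$ of each other. Then $G$ is $\sigma$-decomposable, where $\sigma$ depends only on $d$ and $R$.*

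**Proof.** Scale so that the radii lie in $[2,2R]$. Put each knapsack at the center of its disk, and draw the edges as segments. Partition $H$ into at most $d\kappa$ induced matchings, each using a single radius. Let $uv$ and $u'v'$ be distinct edges in one of these, with radius $r_0$, where $u,u'$ are both items or both knapsacks. Then

$$|u-v|\le r_0<|u'-v|.\tag{2}$$

A randomly shifted square grid of side $8R/\gamma$ cuts each edge with probability at most $\gamma/2$. After deleting at most $\gamma|H|/2$ edges, we may therefore treat each square separately. Fix a square and put the origin in it. Constants in $O(\cdot)$ depend only on $d,R,\kappa,\gamma$. Let $L$ be a large integer, to be chosen in terms of these constants. If the square has fewer than $L$ edges, we leave it alone.

If $|u-v|<1$ in (2), then $|u-u'|>1$. So the square has $O(1)$ edges of length below 1, and we delete them. For the other edges, squaring (2) gives

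$$\langle u'-u,a\rangle<\tfrac12|u'-u|^2,\qquad\text{where }a=\frac{v-u}{|v-u|}.\tag{3}$$

In particular, two equally directed edges of one matching on the same line start more than 2 apart. So every line contains $O(1)$ edges.

Represent the line through $u$ with unit direction $a$ by the two points $\pm(a,\det(u,a))\in\mathbb R^3$. Define the distance between two lines as the least distance between their representatives. This is a metric. By subdividing a cube, a ball of radius $2r$ can be covered by 512 sets of diameter less than $r$.

A *bend* is an ordered pair of distinct edges with a common node. Let $\omega\in[0,\pi/2]$ be the angle between its two lines. The distance between these lines is $O(\omega)$.

*Claim. For every ball of radius $2r$, the sum of $\min\{\omega,r\}$ over the bends whose first line lies in the ball is $O(r)$.*

For a bend at $u$, let $a$ and $a'$ be the unit directions from $u$ along its first and second edge. Divide the bends in question into $O(1)$ classes such that, within a class,

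- the nodes $u$ are all items or all knapsacks;
- the first edges belong to one matching, and the second edges belong to one matching;
- each of $u$, $a$ and $a'$ ranges over a set of diameter at most $1/10$.

It suffices to treat a class with $t\ge2$ bends. Its nodes are at distinct points, by (3). Apply (3) at both ends of a chord between two of these nodes. This shows that the unit direction of the chord has inner product at most $3/20$, in absolute value, with every $a$ and every $a'$ in the class. Rotate the plane so that one of the vectors $a$ is $(0,1)$. Every chord then makes an angle below $1/6$ with the horizontal.

Number the nodes $u_1,\dots,u_t$ from left to right, and write

$$u_{l+1}-u_l=g_l(\cos\varphi_l,\sin\varphi_l),\qquad a_l=(-\sin\theta_l,\cos\theta_l),\qquad a'_l=\pm(-\sin\theta'_l,\cos\theta'_l).$$

All these angles are below $1/3$ in absolute value, the sign is the same throughout the class, and $\omega_l=|\theta_l-\theta_l'|$. We apply (3) to consecutive nodes and use $z\le2\sin z$ on $[0,\pi/2]$. This gives

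$$\theta_l\ge\varphi_l-g_l\quad(l<t),\qquad\theta_l\le\varphi_{l-1}+g_{l-1}\quad(l>1).\tag{4}$$

Let $1<l<t$. If the sign is plus, then $\theta'_l$ also satisfies (4), so $\omega_l\le\varphi_{l-1}-\varphi_l+g_{l-1}+g_l$. The angles in this bound telescope, and (4) gives $\varphi_1-\varphi_{t-1}\le\theta_1-\theta_t+g_1+g_{t-1}$. If the sign is minus, then (3) gives $\varphi_{l-1}-g_{l-1}\le\theta'_l\le\varphi_l+g_l$, so $\omega_l\le2\max\{g_{l-1},g_l\}$. In both cases the class contributes at most

$$2r+|\theta_1-\theta_t|+4\sum_lg_l\le2r+|\theta_1-\theta_t|+8|u_t-u_1|.$$

This is $O(r)$ if $r\ge1/4$. Otherwise, the first lines of bends $1$ and $t$ have distance at most $4r<1$, while $|a_1+a_t|>1$. So their distance is attained by the representatives containing $a_1$ and $a_t$. Hence $|a_1-a_t|\le4r$, and

$$|\det(u_t-u_1,a_1)|\le|\det(u_t,a_t)-\det(u_1,a_1)|+|u_t|\,|a_1-a_t|=O(r).$$

As $u_t-u_1$ is nearly perpendicular to $a_1$, we get $|u_t-u_1|=O(r)$. This proves the claim.

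While at least $L$ edges remain, we split off a piece as follows. Among the closed balls centered at the line of a remaining edge, take a smallest one that contains the lines of at least $L$ remaining edges. Its radius $r$ is positive when $L$ is large, since each line contains $O(1)$ edges. By minimality and the covering property, the concentric ball of radius $2r$ contains the lines of fewer than $512L$ remaining edges.

Choose a radius uniformly in $[r,2r]$, and let the piece consist of the remaining edges whose lines lie within this radius of the center. A bend has its first edge in the piece and its second edge outside with probability $O(\min\{\omega,r\}/r)$. This can happen only if its first line lies in the ball of radius $2r$. By the claim, some radius gives $O(1)$ such bends. Delete their second edges and set the piece aside. It now shares no node with the remaining edges.

Each step sets aside at least $L$ edges and deletes $O(1)$. In a square with $h\ge L$ edges we thus delete $O(h/L)$ edges, which is at most $\gamma h/2$ for large $L$. Every remaining component has fewer than $512L$ edges. $\square$

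Every convex graph arises from unit disks. Place the items in order on a circle of radius $1/2$, and note that any arc of this circle is cut out by a unit disk. So the hardness results of Section 1 also apply to the graphs of Theorem 4.

A decomposition can be found without the geometry, by the greedy method of Hassidim et al. (2009) [11].

**Lemma 5** *Let $H$ be a union of $\kappa$ induced matchings in a $\sigma$-decomposable graph. In time $f(\sigma,\kappa,\gamma)|H|^{O(1)}$ one can find at most $2\gamma|H|$ edges whose deletion leaves components with at most $\sigma(\kappa,\gamma)$ nodes.*

**Proof.** Every nonempty $H'\subseteq H$ is again a union of $\kappa$ induced matchings. Consider the components that the definition provides for $H'$. The numbers of edges of $H'$ leaving them sum to at most $2\gamma|H'|$, and their degree sums in $H'$ total $2|H'|$. So there is a connected set of at most $\sigma(\kappa,\gamma)$ nodes, with degree sum $D>0$, that is left by at most $\gamma D$ edges.

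All degrees are at most $\kappa$, so we can find such a set by enumeration. Delete the edges leaving it, set it aside and repeat. The degree sums of the sets chosen total at most $2|H|$. $\square$

## 3 A cluster relaxation

Fix $\epsilon\le1/8$ with $1/\epsilon$ an integer. We call an instance *bounded*, with positive integer parameters $k,K,\Lambda$, if

- it has at most $k$ different weights, and $c_j\le K\min_iw_i$ for all $j$;
- $1\le p_i\le\Lambda$ for all $i$;
- $w_i\le c_j$ for every edge $[i,j]$, and $G$ has no isolated nodes.

Until Theorem 11 all instances are bounded. Let $\nu$ be the size of a maximum matching in $G$, so that $OPT\ge\nu$. We use the constants

$$\eta=\frac{\epsilon}{2K},\qquad\tau=\frac{\epsilon}{4kK\Lambda},\qquad\delta=\frac{\epsilon^2\tau^3}{2\Lambda K^3}.$$

Each item $i$ has a single *port*, also denoted by $i$. Knapsack $j$ has a port $(j,q)$ for each weight $q$ that occurs in $B_j$. The edge $[i,j]$ joins the ports $i$ and $(j,w_i)$. For a vector $x$ on the edges, $x(u)$ is its sum over the edges at port $u$, and the *load* of a node is its sum over the edges at that node. We write $|x|=\sum_ex_e$ and $p(x)=\sum p_ix_{ij}$.

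Let $P$ be a partition of $M\cup N$ into *clusters*, and let $C_u$ be the cluster containing the node of port $u$. An edge is *external* if it joins different clusters. A *plan* for a cluster $C$ consists of a 0/1 vector $y$ on the edges inside $C$ and a nonnegative integer *reservation* $b_u$ at each port of $C$, such that

$$y(i)+b_i\le1\quad(i\in C\cap N),\qquad\sum_qq\,\bigl(y(j,q)+b_{j,q}\bigr)\le c_j\quad(j\in C\cap M).$$

A reservation keeps room for external edges without specifying which ones.

A vector $x\in\mathbb R_+^E$ gives a pair $(y,b)$ for each cluster $C$, where $y$ is the restriction of $x$ to the edges inside $C$, and $b_u$ is the sum of $x$ over the external edges at $u$. Let $Q(P)$ be the polytope of those $x$ for which each such pair is a convex combination of plans. It contains all feasible assignments.

Let $x(u,C)$ be the sum of $x$ over the edges at port $u$ whose other end is in $C$. Define

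$$F_P(x)=\sum_u\sum_{C\in P}x(u,C)^2,\qquad F_P^{\rm ext}(x)=\sum_u\sum_{C\ne C_u}x(u,C)^2.$$

Our relaxation is

$$\mathrm{val}(P)=\max\{\Phi_P(x):x\in Q(P)\},\qquad\text{where }\Phi_P(x)=p(x)-\eta F_P(x).\tag{5}$$

We write it with one extra variable for each plan. For clusters of bounded size this is a convex quadratic program of polynomial size, and it can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan (1980) [17]).

For $x\in Q(P)$ and an edge $e$ with ports $u,v$, put $h_e=x(u,C_v)+x(v,C_u)$. Every load is at most $K$, so

$$0\le h_e\le2K,\qquad F_P(x)=\sum_ex_eh_e,\qquad\frac{\partial F_P}{\partial x_e}=2h_e.\tag{6}$$

**Lemma 6** *The following holds.*

> *(i) Every $x\in Q(P)$ satisfies $|x|\le K\nu$.*
>
> *(ii) $(1-\epsilon)OPT\le\mathrm{val}(P)\le\Lambda K\nu$.*
>
> *(iii) If $P$ refines $P'$, then $Q(P')\subseteq Q(P)$.*

**Proof.** By König's theorem $G$ has a node cover of size $\nu$. This gives (i) and the upper bound in (ii). By (6), $\eta F_P(x)\le\epsilon|x|\le\epsilon p(x)$. Applying this to an optimal assignment gives the lower bound.

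For (iii), let $C\in P$ be contained in $C'\in P'$. A plan for $C'$ gives a plan for $C$ if we add its chosen edges between $C$ and $C'\setminus C$ to the reservations. This map is linear, and it takes the pair that $x$ gives for $C'$ to the pair that $x$ gives for $C$. $\square$

Call an edge *heavy* if it is external, $x_e>0$ and $h_e\ge\delta$. The next theorem connects the relaxation with Section 2. It holds for every bipartite graph.

**Theorem 7** *Suppose that each cluster has at most $s$ nodes, and let $x$ be optimal in (5). Then the heavy edges form a union of $\kappa_0$ induced matchings of $G$, where $\kappa_0$ depends only on $s,k,K,\Lambda,\epsilon$.*

**Proof.** The vector $x$ maximizes the linear function $\langle\nabla\Phi_P(x),\cdot\rangle$ over $Q(P)$. Reservations in a plan may be decreased. So we stay in $Q(P)$ if we replace the external part of $x$ by any nonnegative vector whose sums at the ports are no larger. The external part of $x$ is therefore optimal in a transportation problem. By LP duality there are port prices $\pi_u\ge0$ such that each external edge $e$, with item $i$ and knapsack port $v$, satisfies

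$$p_i-2\eta h_e\le\pi_i+\pi_v,\qquad\text{with equality if }x_e>0.\tag{7}$$

For a heavy edge this gives $0\le\pi_v\le\Lambda$. Color the edge by the pair $(w_i,\lfloor\pi_v/(\eta\delta)\rfloor)$. There are at most $k(1+\Lambda/(\eta\delta))$ colors.

Call two nodes *near* if they are in the same cluster, or if $x$ sums to at least $\delta/4$ on the edges between their clusters. A cluster has total load at most $sK$, so each node is near at most $D=\lceil s(1+4sK/\delta)\rceil$ nodes. If $h_e\ge\delta/2$, the ends of $e$ are near. In particular, each node has at most $D$ heavy edges.

Let $e=[i,j]$ and $e'=[i',j']$ be heavy edges of the same color, with knapsack ports $v$ and $v'$, and suppose that $f=[i,j']\in E$. We show that $i$ and $j'$ are near. This is clear unless $f$ is external. Since $w_i=w_{i'}$, the knapsack port of $f$ is $v'$. By (7),

$$p_i-2\eta h_f\le\pi_i+\pi_{v'}\le\pi_i+\pi_v+\eta\delta=p_i-2\eta h_e+\eta\delta.$$

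Thus $h_f\ge h_e-\delta/2\ge\delta/2$, as required.

Say that two heavy edges of the same color *conflict* if they share a node or are joined by an edge of $G$. We have shown that an end of one is then near an end of the other. So each edge conflicts with fewer than $2D^2$ others. Greedy coloring splits each color class into at most $2D^2$ induced matchings. $\square$

In a decomposable graph we can therefore absorb almost all heavy edges into larger clusters. For $H\subseteq E$, let $P_H$ be the partition into the components of $(M\cup N,H)$.

**Corollary 8** *In Theorem 7, suppose that $G$ is $\sigma$-decomposable and that $P=P_H$, where $H$ is a union of $\kappa$ induced matchings. Then one can compute a union $H'\supseteq H$ of $\kappa+\kappa_0$ induced matchings such that*

$$\sum_{e\text{ external for }P_{H'}}x_eh_e\le3K\delta\nu,\tag{8}$$

*where $h_e$ still refers to $P$. The cluster sizes in $P_{H'}$ are bounded in terms of $\sigma,\kappa,s,k,K,\Lambda,\epsilon$.*

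**Proof.** Let $H^+$ consist of $H$ and the heavy edges. It is a union of $\kappa'=\kappa+\kappa_0$ induced matchings, so $|H^+|\le\kappa'\nu$. Apply Lemma 5 to $H^+$ with $\gamma=\delta/(4\kappa'sK)$, and let $Z$ be the resulting set of edges. Call a cluster of $P$ *damaged* if it contains an end of an edge in $Z$. Let $H'$ consist of $H$ and the heavy edges that have no end in a damaged cluster.

A component of $H'$ is either a damaged cluster or lies within a component of $H^+\setminus Z$. So it has at most $\max\{s,\sigma(\kappa',\gamma)\}$ nodes.

The sum of $x$ over the omitted heavy edges is at most $2|Z|sK\le\delta\nu$, so they contribute at most $2K\delta\nu$ to (8). Every other edge in (8) has $x_e=0$ or $h_e<\delta$. These contribute at most $\delta|x|\le K\delta\nu$. $\square$

## 4 The approximation scheme

For a bounded instance on a $\sigma$-decomposable graph we use the following **Cluster scheme**.

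1. Set $H=\emptyset$.
2. Put $P=P_H$, and find an optimal solution $x$ of (5).
3. Compute $H'$ as in Corollary 8. Put $P'=P_{H'}$, and find an optimal solution $x'$ of (5) for $P'$.
4. If $\mathrm{val}(P)-\mathrm{val}(P')>\eta\delta\nu$, set $H=H'$ and return to Step 2.
5. Round $x'$ as in Lemma 10 below.

A new solution may put its weight on new heavy edges. The test in Step 4 ensures that the last one does so only to a small extent.

**Lemma 9** *Step 5 is reached after at most $1+\Lambda K/(\eta\delta)$ iterations, and then $F^{\rm ext}_{P'}(x')\le8K\delta\nu$.*

**Proof.** The bound on the number of iterations follows from Lemma 6 (ii). Consider the last iteration. By Lemma 6 (iii) we have $x'\in Q(P)$, so $\langle\nabla\Phi_P(x),x'-x\rangle\le0$. Expanding the quadratic function at $x$ gives $\Phi_P(x)-\Phi_P(x')\ge\eta F_P(x'-x)$. Moreover, $\Phi_P(x')-\Phi_{P'}(x')=\eta\Delta$, where

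$$\Delta=\sum_u\sum_{C'\in P'}\Bigl(x'(u,C')^2-\sum_{C\in P,\ C\subseteq C'}x'(u,C)^2\Bigr).$$

Every term of $\Delta$ is nonnegative. By the test in Step 4, $F_P(x'-x)+\Delta\le\delta\nu$.

Let $S(z)$ be the sum of $z(u,C)^2$ over all ports $u$ and all $C\in P$ that lie outside the cluster of $u$ in $P'$. Then $S\le F_P$, and $S(x)$ is the left side of (8). The difference $F^{\rm ext}_{P'}(x')-S(x')$ is a sum of some of the terms of $\Delta$. Therefore

$$F^{\rm ext}_{P'}(x')\le S(x')+\Delta\le2S(x)+2F_P(x'-x)+\Delta\le6K\delta\nu+2\delta\nu\le8K\delta\nu.\qquad\square$$

**Lemma 10** *Let $x\in Q(P)$ satisfy $F_P^{\rm ext}(x)\le8K\delta\nu$, and suppose that its convex combinations of plans are given. Then a feasible assignment of profit at least $(1-\epsilon)p(x)-2\epsilon\nu$ can be found deterministically in time $f(s,k,K)|I|^{O(1)}$, where $s$ bounds the cluster size and $|I|$ includes the length of these data.*

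**Proof.** We first describe a randomized procedure. Draw a plan independently for each cluster, using the coefficients of its convex combination as probabilities. Call a node *idle* if it has no chosen edge and no reservation. For each idle node, choose one of its ports uniformly at random and give it reservation 1. The result is still a plan, because $w_i\le c_j$ on every edge.

Let $y$ be the vector of chosen internal edges and $b_u$ the final reservations, and put $\mu_u=\mathbb E\,b_u$. Then $\mu_u$ is at least the sum of $x$ over the external edges at $u$. We complete $y$ by a most profitable set of external edges that uses each port $u$ at most $b_u$ times. This gives a feasible assignment. The completion is a bipartite $b$-matching problem, whose polytope is integral. So it suffices to exhibit a good fractional completion.

A node whose load in $x$ is at most $1/2$ is idle with probability at least $1/2$, so each of its ports has $\mu_u\ge1/(2k)\ge\tau$. There are at most $4|x|\le4K\nu$ other nodes. Hence at most $4kK\nu$ ports have $\mu_u<\tau$, and their external edges contribute at most $4kK\nu\tau\Lambda=\epsilon\nu$ to $p(x)$. Let $E'$ consist of the other external edges. From now on we consider only ports with $\mu_u\ge\tau$.

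Put $\xi_u=b_u/\mu_u$, so that $\mathbb E\,\xi_u=1$ and $0\le\xi_u\le K/\tau$. Define

$$z_{uv}=(1-\epsilon)x_{uv}\xi_u\xi_v\quad(uv\in E'),\qquad Y_u=(1-\epsilon)\sum_{v:\,uv\in E'}x_{uv}\xi_v.$$

The ends of an external edge lie in different clusters. So $\mathbb E\,z_{uv}=(1-\epsilon)x_{uv}$, and $Y_u$ is independent of $\xi_u$. Also,

$$\mathbb E\,Y_u\le(1-\epsilon)\mu_u\le\mu_u-\epsilon\tau,\qquad\mathrm{Var}(Y_u)\le\frac{K^2}{\tau^2}\sum_{C\ne C_u}x(u,C)^2.$$

Write $t_+=\max\{t,0\}$. Since $(t-a)_+\le t^2/(4a)$ for $a>0$, the excess of $z$ at port $u$ is

$$(z(u)-b_u)_+=\xi_u(Y_u-\mu_u)_+\le\frac{\xi_u(Y_u-\mathbb E\,Y_u)^2}{4\epsilon\tau}.$$

Decreasing $z$ to remove all excess loses profit at most $\Lambda$ times the total excess. So for every outcome, our assignment has profit at least

$$\Psi=p(y)+p(z)-\frac{\Lambda}{4\epsilon\tau}\sum_u\xi_u(Y_u-\mathbb E\,Y_u)^2.$$

By the choice of $\delta$,

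$$\mathbb E\,\Psi\ge(1-\epsilon)p(x)-\epsilon\nu-\frac{\Lambda K^2}{4\epsilon\tau^3}F_P^{\rm ext}(x)\ge(1-\epsilon)p(x)-2\epsilon\nu.$$

Finally, $\Psi$ expands into polynomially many terms, each depending on at most three clusters. We can therefore fix the outcomes of the clusters one at a time, without decreasing the conditional expectation of $\Psi$. $\square$

It remains to remove the bounds on capacities and profits.

**Theorem 11** *Consider the instances of MKARP whose graph is $\sigma$-decomposable and which have at most $k$ different weights, within a factor $\rho$ of each other. Profits and capacities are arbitrary. For every $\epsilon>0$, a feasible assignment of profit at least $(1-\epsilon)OPT$ can be found deterministically in time $f(\sigma,k,\rho,\epsilon)|I|^{O(1)}$.*

**Proof.** We obtain the ratio $1-7\epsilon$, which suffices after rescaling $\epsilon$.

*Bounded instances.* By Lemma 9 the Cluster scheme makes a bounded number of iterations. By Corollary 8 and induction, all its clusters have bounded size, so its running time has the required form. Lemma 6 gives $p(x')\ge\mathrm{val}(P')\ge(1-\epsilon)OPT$. Since $\nu\le OPT$, Lemmas 9 and 10 give profit at least $(1-4\epsilon)OPT$.

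*Capacities.* In a general instance, first delete the edges with $w_i>c_j$. An induced matching of the new graph splits by item weight into $k$ induced matchings of the old graph. So the new graph is decomposable, with the function $\sigma(k\kappa,\gamma)$.

Let $W$ be the largest weight. We may assume that $c_j\le nW$. Replace each knapsack with $c_j\ge2W/\epsilon$ by $t=\lfloor\epsilon c_j/W\rfloor$ copies of capacity $c_j/t$. All capacities are now at most $K\min_iw_i$, where $K=\lceil2\rho/\epsilon\rceil$, and an assignment to the copies is feasible for the original knapsack.

To bound the loss, lay the optimal contents of $j$ as disjoint arcs on a circle of length $c_j$. Cut the circle at $t$ equally spaced points, with a random rotation. Each item is cut with probability at most $\epsilon$, and the uncut items fit in the copies. So the optimum decreases by at most a fraction $\epsilon$.

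Copying also preserves decomposability. An induced matching uses at most one copy of each knapsack, and projects to an induced matching of the graph before copying. In a union of $\kappa$ of them, every projected node or edge has at most $\kappa$ preimages. So a function $\sigma$ is replaced by $\kappa\,\sigma(\kappa,\gamma/\kappa)$. From now on $OPT$ refers to the new instance.

*Profits.* Put $T=K/\epsilon$, and give item $i$ the level $\lfloor\log_Tp_i\rfloor$. Choose a residue modulo $1/\epsilon$ and discard the items whose level has this residue. We try all residues. For one of them, the discarded items carry at most a fraction $\epsilon$ of the profit of a fixed optimal assignment.

The other items fall into bands of consecutive levels. Within a band, profits differ by a factor at most $\Lambda=T^{1/\epsilon}$, and between bands they differ by a factor greater than $T$. Process the bands in order of decreasing profit. For each band, run the Cluster scheme on its items and the knapsacks that are still empty. After scaling the profits and removing isolated nodes, this is a bounded instance on an induced subgraph.

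Call an item of the optimal assignment *blocked* if we used its knapsack for an earlier band. A knapsack has at most $K$ blocked items, and their total profit is at most $K/T=\epsilon$ times the profit that we put in it. So blocked items have total profit at most $\epsilon\,OPT$. The unblocked items of each band form a feasible solution of the instance for that band. Our total profit is therefore at least $(1-4\epsilon)(1-2\epsilon)OPT$. Together with the loss from copying, this gives the ratio $1-7\epsilon$. $\square$

**Corollary 12** *Consider MKARP on convex graphs, or for points and disks in the plane with radii from a fixed finite set.*

> *(i) If the weights come from a fixed finite set, there is a deterministic efficient polynomial-time approximation scheme.*
>
> *(ii) If there are any number of weights within a fixed factor $\rho$, then profit $(1-\epsilon)OPT$ can be reached in time $f(\rho,\epsilon)|I|^{O(1)}$, while exceeding each capacity by a factor at most $1+\epsilon$.*

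**Proof.** Part (i) follows from Proposition 3 and Theorems 4 and 11. For (ii), scale so that the smallest weight is 1, round each weight down to a power of $1+\epsilon$, and apply the same results. $\square$

Unless P = NP, Theorem 1 excludes a fully polynomial scheme in (i), and Proposition 2 shows that the extra capacity in (ii) is needed. The function $f$ grows extremely fast, so the scheme does not replace the heuristics of [4] in practice.

Three cases remain open. We do not know whether there is a scheme for disks of arbitrary radii, or whether the dependence on $\rho$ can be removed from Theorem 11. Also, Theorem 1 does not decide the exact complexity of the road for the special weight pairs $\{1,q\}$ considered in [4], although Corollary 12 gives a scheme for each fixed $q$.

## References

[1] S. Behnezhad, M. Derakhshan and M. Hajiaghayi. (2020). Stochastic matching with few queries: $(1-\epsilon)$ approximation, *Proc. 52nd STOC*.

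[2] R. Belmonte and M. Vatshelle. (2013). Graph classes with structured neighborhoods and algorithmic applications, *Theoretical Computer Science 511*, 54–65.

[3] C. Chekuri and S. Khanna. (2005). A polynomial time approximation scheme for the multiple knapsack problem, *SIAM J. Computing 35*, 713–728.

[4] G. Dahl and N. Foldnes. (2006). LP based heuristics for the multiple knapsack problem with assignment restrictions, *Annals of Operations Research 146*, 91–104.

[5] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour and M. Yannakakis. (1994). The complexity of multiterminal cuts, *SIAM J. Computing 23*, 864–894.

[6] M. Dawande, J. Kalagnanam, P. Keskinocak, R. Ravi and F.S. Salman. (2000). Approximation algorithms for the multiple knapsack problem with assignment restrictions, *Journal of Combinatorial Optimization 4*, 171–186.

[7] U. Feige. (1998). A threshold of $\ln n$ for approximating set cover, *Journal of the ACM 45*, 634–652.

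[8] U. Feige and J. Vondrák. (2006). Approximation algorithms for allocation problems: improving the factor of $1-1/e$, *Proc. 47th FOCS*.

[9] A. Frieze and R. Kannan. (1999). Quick approximation to matrices and applications, *Combinatorica 19*, 175–220.

[10] S. Har-Peled. (2011). A simple proof of the existence of a planar separator, arXiv:1105.0103.

[11] A. Hassidim, J.A. Kelner, H.N. Nguyen and K. Onak. (2009). Local graph partitions for approximation and testing, *Proc. 50th FOCS*.

[12] R.A. Hearn and E.D. Demaine. (2005). PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation, *Theoretical Computer Science 343*, 72–96.

[13] D.S. Hochbaum and W. Maass. (1985). Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM 32*, 130–136.

[14] K. Jansen, M. Maack and R. Solis-Oba. (2017). Structural parameters for scheduling with assignment restrictions, arXiv:1701.07242.

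[15] H. Kellerer, J.Y.-T. Leung and C.-L. Li. (2011). Multiple subset sum with inclusive assignment set restrictions, *Naval Research Logistics 58*, 546–563.

[16] K. Khodamoradi, R. Krishnamurti, A. Rafiey and G. Stamoulis. (2016). PTAS for ordered instances of resource allocation problems with restrictions on inclusions, arXiv:1610.00082.

[17] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. (1980). The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics 20*, 223–228.

[18] Z. Nutov, I. Beniaminy and R. Yuster. (2006). A $(1-1/e)$-approximation algorithm for the generalized assignment problem, *Operations Research Letters 34*, 283–288.

[19] M. Romero, M. Wrochna and S. Živný. (2021). Treewidth-pliability and PTAS for Max-CSPs, *Proc. SODA 2021*; arXiv:1911.03204.

[20] L.G. Valiant. (1981). Universality considerations in VLSI circuits, *IEEE Transactions on Computers 30*, 135–140.
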